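# Adaptive and constant weights in the combination of search directions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study descent methods that combine preconditioned gradient directions $-M_i\nabla f(x)$, with constant symmetric matrices $M_i$, by minimizing $f$ in each iteration over $p$ weights in a convex set. For smooth strongly convex functions we obtain a max–min formula that bounds the convergence factor. In every dimension $n\ge p+3$, a quadratic function attains this bound in all iterations. Exchanging the maximum and the minimum gives the factor of the best constant weights, and we define the gain from rescaling as the ratio of the distances of the two factors from one. For positive semidefinite matrices and at most two free weights there is no gain. For positive semidefinite matrices and nonnegative weights in a box, the largest gain is 2 if $p=3$, and has order $p^2$ in general. With three or more weights of arbitrary sign the gain is unbounded. Nevertheless, constant weights together with a constant correction of rank at most $p-1$ always come arbitrarily close to the max–min factor. Examples built from the Hopf maps, with indefinite matrices, show that this rank cannot be lowered for $p=2,3,5,9$.

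**Keywords** Subspace search · Preconditioning · Worst-case convergence rate · Quadratic maps

**AMS Subject Classification** 65K05 · 90C25 · 90C30

## 1 Introduction

We consider the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

and methods that have several search directions available in each iteration. Avelino, Moguerza, Olivares and Prieto [4] proposed to scale these directions by solving a small optimization problem in their weights. Their implementations keep a unit weight on the Newton direction and adjust two other weights, either in a nonnegative box (algorithm NSM) or in a ball (algorithm TRSM). They emphasize that the scheme accepts more than two directions. They also suggest using it to combine approximate Newton directions when none is known in advance to be the best.

The weights in this scheme are recomputed in every iteration. It is natural to ask how much of the benefit is due to this recomputation, and how much could be obtained from one good set of weights. We answer this question in the worst case, for directions obtained by multiplying the gradient by constant matrices. The answer depends on two features singled out in [4]: the number of directions and the sign of the weights.

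For one direction the answer is known. De Klerk, Glineur and Taylor [9] proved that steepest descent with exact linesearch has the same worst-case factor on smooth strongly convex functions as the best constant steplength. They also treat inexact directions, and Uschmajew and Vandereycken [21] treat a single preconditioner. Drori and Taylor [10] convert bounds for subspace searches over past gradients into bounds for methods with prescribed steps. Several preconditioners are combined for linear systems by Bridson and Greif [8], and Knyazev and Lashuk [15] analyze a preconditioner that varies arbitrarily.

For unrestricted weights on a quadratic function, our question is related to the comparison of worst-case and ideal GMRES. The two agree for commuting normal matrices and for a single parameter (Greenbaum and Gurvits [13], Joubert [14]), and may be far apart for nonnormal matrices (Toh [20]). We know of no exact rate for a search over several noncommuting preconditioners, or of a comparison with constant weights in that setting.

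Our first result gives this rate for any number of directions and any compact convex or polyhedral set of weights (Theorem 1). We then show that, for positive semidefinite matrices, recomputing two weights gives no worst-case improvement (Theorem 2). This covers the weight sets of both implementations in [4]. With three or more weights an improvement is possible. It is at most quadratic in the number of weights when these lie in a nonnegative box (Theorem 3). When they may change sign it can be arbitrarily large, but it is always due to a few outlying eigenvalues (Theorem 4).

We assume strong convexity and exact minimization over the weights. For nonconvex problems our analysis therefore concerns only the final phase, near a nondegenerate minimizer, where negative curvature is absent.

Section 2 describes the algorithms and Sect. 3 contains the convergence results. Section 4 presents examples that establish their sharpness, and Sect. 5 gives some conclusions.

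## 2 General description of the algorithms

Let $M_0,\dots,M_p$ be symmetric $n\times n$ matrices, with $p\ge1$, and define

$$M(a)=M_0+\sum_{i=1}^p a_iM_i,\qquad a\in W\subset\mathbb R^p .$$

We write $g_k=\nabla f(x_k)$. The direction $-M_0g_k$ has unit weight, and $M_0=0$ is allowed. The matrices may represent the gradient, approximate Newton directions, or the descent direction $-ww^Tg_k$ along a fixed vector $w$. Table 1 describes the two methods that we compare.

**Table 1** Adaptive and constant scaling

| Step | Operation |
|---|---|
| Step 0 | **[Initialization]** Select $x_0$ and set $k=0$. For the constant method, also select $a\in W$ |
| Step 1 | **[Directions]** Compute $-M_ig_k$, $i=0,\dots,p$ |
| Step 2 | **[Weights]** Adaptive method: take $a_k\in\arg\min_{a\in W}f(x_k-M(a)g_k)$. Constant method: take $a_k=a$ |
| Step 3 | **[New iterate]** Set $x_{k+1}=x_k-M(a_k)g_k$ and $k=k+1$, and go to Step 1 |

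The following assumptions hold throughout.

**A1** The function $f$ belongs to $\mathcal F_{\mu,L}$, where $0<\mu\le L$. That is, $f$ is differentiable and for all $x,y$,

$$\tfrac\mu2\|y-x\|^2\le f(y)-f(x)-\nabla f(x)^T(y-x)\le\tfrac L2\|y-x\|^2 .$$

**A2** The set $W$ is nonempty and convex, and is either compact or polyhedral.

Under these assumptions the minimum in Step 2 is attained. We denote by $f^*$ the optimal value of (1).

The Euclidean norm in A1 is not a restriction. If $\mu B\preceq\nabla^2f\preceq LB$ with $B\succ0$, we use the variables $B^{1/2}x$ and replace $M_i$ with $B^{1/2}M_iB^{1/2}$. In particular, the case $\mu=L=1$ covers any given strictly convex quadratic, and the constant weights can then be tuned to that quadratic.

For $u,v\in\mathbb R^n$, let

$$D(u,v)=\frac{\|v\|^2}{\mu}+\frac{\|u\|^2}{L},\qquad 
\Phi(a;u,v)=\frac{\|v\|^2}{\mu}-\frac{\|u\|^2}{L}-v^TM(a)v+u^TM(a)u .$$

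We define

$$\rho_A=\max_{D(u,v)=1}\ \inf_{a\in W}\Phi(a;u,v),\qquad 
\rho_C=\inf_{a\in W}\ \max_{D(u,v)=1}\Phi(a;u,v). \tag{2}$$

The first maximum is attained because the inner infimum is upper semicontinuous. Taking $u=v$ gives

$$\rho_0\equiv\frac{L-\mu}{L+\mu}\le\rho_A\le\rho_C .$$

The inner maximum in $\rho_C$ equals

$$\rho(a)=\max\{1-\mu\lambda_{\min}(M(a)),\ L\lambda_{\max}(M(a))-1\}. \tag{3}$$

When $\rho_C<1$, we call $(1-\rho_A)/(1-\rho_C)$ the *gain*. If both factors are close to one, it is approximately the ratio of the worst-case iteration counts.

## 3 Convergence properties

We first show that $\rho_A$ is the convergence factor of the adaptive method.

**Theorem 1** *The adaptive method has the following properties.*

*(a) If $\rho_A\le1$, then for every $f\in\mathcal F_{\mu,L}$ and all $k$,*

$$f(x_{k+1})-f^*\le\rho_A^2\,(f(x_k)-f^*). \tag{4}$$

*(b) Assume that $n\ge p+3$, or $\rho_A>\rho_0$, or $\mu=L$. There are a quadratic $f\in\mathcal F_{\mu,L}$ and a nonoptimal $x_0$ such that $f(x_{k+1})-f^*\ge\rho_A^2(f(x_k)-f^*)$ for all $k$.*

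The proof uses two lemmas and the optimality condition for Step 2,

$$g_{k+1}^TM(a_k)g_k\ge g_{k+1}^TM(a)g_k\qquad\text{for all }a\in W. \tag{5}$$

The first lemma is a dual form of the interpolation inequality used in [9].

**Lemma 1** *For $f\in\mathcal F_{\mu,L}$ and all $x,y,w$,*

$$f(x)-f(y)\ge(\nabla f(y)+w)^T(x-y)+\frac{\|\nabla f(x)-\nabla f(y)-w\|^2}{2L}-\frac{\|w\|^2}{2\mu}.$$

*Proof* For any $z$ we have $\frac\mu2\|z-y\|^2\ge w^T(z-y)-\|w\|^2/(2\mu)$. By A1,

$$f(y)+(\nabla f(y)+w)^T(z-y)-\frac{\|w\|^2}{2\mu}\le f(z)\le f(x)+\nabla f(x)^T(z-x)+\frac L2\|z-x\|^2 .$$

The result follows by taking $z=x-(\nabla f(x)-\nabla f(y)-w)/L$. □

The second lemma says that on a quadratic the reduction ratio never improves. This is classical for steepest descent and its $s$-step version (Akaike [3], Forsythe [12]), and a related symmetry appears in worst-case GMRES [11]. It needs neither commutativity nor unrestricted weights.

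**Lemma 2** *Let $f(x)=\frac12x^THx$ with $H\succ0$, and let $\|g\|_*^2=g^TH^{-1}g$. The adaptive method satisfies*

$$\|g_{k+1}\|_*^2\le\|g_k\|_*\,\|g_{k+2}\|_* .$$

*Proof* We have $H^{-1}g_{k+1}=H^{-1}g_k-M(a_k)g_k$. From the symmetry of the matrices and (5) with $a=a_{k+1}$,

$$\begin{aligned}
g_k^TH^{-1}g_{k+2}&=g_k^TH^{-1}g_{k+1}-g_{k+1}^TM(a_{k+1})g_k\\
&\ge g_k^TH^{-1}g_{k+1}-g_{k+1}^TM(a_k)g_k=\|g_{k+1}\|_*^2 .
\end{aligned}$$

The Cauchy–Schwarz inequality completes the proof. □

*Proof of Theorem 1* (a) We may assume that the minimizer is $0$ and $f^*=0$. Fix $\rho\in(0,1]$ with $\rho\ge\rho_A$, and define $u,v$ by

$$g_k=v+u,\qquad g_{k+1}=\rho(v-u).$$

Write $f_k=f(x_k)$. Apply Lemma 1 with $(x,y,w)$ equal to $(x_k,x_{k+1},(1-\rho)v)$, $(0,x_k,-v)$ and $(0,x_{k+1},-\rho v)$. We obtain

$$\begin{aligned}
f_k-f_{k+1}&\ge(v-\rho u)^T(x_k-x_{k+1})+\frac{(1+\rho)^2}{2L}\|u\|^2-\frac{(1-\rho)^2}{2\mu}\|v\|^2,\\
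-f_k&\ge-u^Tx_k+\frac{1}{2L}\|u\|^2-\frac1{2\mu}\|v\|^2,\\
-f_{k+1}&\ge\rho u^Tx_{k+1}+\frac{\rho^2}{2L}\|u\|^2-\frac{\rho^2}{2\mu}\|v\|^2 .
\end{aligned}$$

Add these inequalities with multipliers $\rho$, $\rho(1-\rho)$ and $1-\rho$, which have the same form as those in [9]. This gives

$$\rho^2f_k-f_{k+1}\ge g_{k+1}^T(x_k-x_{k+1})+\frac{\rho(1+\rho)}L\|u\|^2-\frac{\rho(1-\rho)}\mu\|v\|^2 .$$

For every $a$ we have $g_{k+1}^TM(a)g_k=\rho\,(v^TM(a)v-u^TM(a)u)$. The right-hand side therefore equals

$$\rho\,\big[\rho D(u,v)-\Phi(a_k;u,v)\big].$$

By (5), $a_k$ minimizes $\Phi(\cdot\,;u,v)$ over $W$. Hence $\Phi(a_k;u,v)\le\rho_AD(u,v)$, and $f_{k+1}\le\rho^2f_k$. This proves (4), letting $\rho\downarrow0$ if $\rho_A=0$.

(b) The statement is trivial if $\rho_A=0$. Otherwise, $\mu=L$ implies $\rho_A>\rho_0$, so only two cases remain. In each we show that the maximum defining $\rho_A$ is attained at an orthogonal pair.

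- Suppose $\rho_A>\rho_0$. The function $\Psi=\inf_a\Phi-\rho_AD$ is nonpositive, and it vanishes at a maximizing pair $(u,v)$. The spectral decomposition gives $vv^T-uu^T=v'v'^T-u'u'^T$ with $u'\perp v'$ and $\|v'\|\le\|v\|$. Taking traces,
$$t\equiv\|v\|^2-\|v'\|^2=\|u\|^2-\|u'\|^2\ge0,$$
and therefore
$$0\ge\Psi(u',v')=t\left(\frac{1+\rho_A}{L}-\frac{1-\rho_A}{\mu}\right).$$
The term in parentheses is positive. Thus $t=0$, and $(u',v')$ is also a maximizing pair.

- Suppose $\rho_A=\rho_0$ and $n\ge p+3$. Take unit vectors $x,y$ with $y$ orthogonal to $x,M_0x,\dots,M_px$. Then $v=x+y$ and $u=x-y$ are orthogonal, have the same norm, and satisfy $v^TM(a)v=u^TM(a)u$ for all $a$. After normalization they form a maximizing pair.

Let $(u,v)$ be an orthogonal maximizing pair. Choose $H$ with $\mu I\preceq H\preceq LI$, $Hv=\mu v$ and $Hu=Lu$. Let $f(x)=\frac12x^THx$, and choose $x_0$ so that $g_0=v+u$. Then $\|v\pm u\|_*^2=D(u,v)=1$, and

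$$\|g_1\|_*\ge(v-u)^TH^{-1}g_1=\Phi(a_0;u,v)\ge\rho_A .$$

By Lemma 2 and induction, $\|g_{k+1}\|_*\ge\rho_A\|g_k\|_*$ for all $k$. The result follows from $2f(x_k)=\|g_k\|_*^2$. □

For $W=\{a\}$, part (a) shows that the constant method has factor at most $\rho(a)$ when $\rho(a)\le1$. This factor is attained in every dimension, by taking $H=\mu I$ or $H=LI$ and an extreme eigenvector of $M(a)$ as the initial point. Thus $\rho_C$ is the infimum of the worst-case factors of constant weights whenever $\rho_C<1$.

A useful special case is $M_0=0$, $M_1,\dots,M_p\succ0$ and $W=\mathbb R^p_+$. Here $\inf_a\Phi=-\infty$ unless $v^TM_iv\le u^TM_iu$ for all $i$. From (2) and (3),

$$\rho_A=\frac{K-1}{K+1},\qquad K=\frac L\mu\max_{\|u\|=\|v\|=1}\ \min_{1\le i\le p}\frac{u^TM_iu}{v^TM_iv}, \tag{6}$$

$$\rho_C=\frac{\kappa-1}{\kappa+1},\qquad \kappa=\frac L\mu\ \inf_{a\ge0,\ a\ne0}\operatorname{cond}M(a). \tag{7}$$

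Formula (6) is the Kantorovich bound, with a joint condition number of the $p$ matrices.

We add two observations for compact $W$. First, on a quadratic the initial reduction ratio depends continuously on $x_0$. By Lemma 2, all initial points close to the worst one converge almost as slowly.

Second, let $f$ be a possibly nonconvex $C^2$ function, and suppose that the iterates converge to a local minimizer $x^*$ with Hessian $H\succ0$. Allow the matrices to depend continuously on $x$, and put $e=x-x^*$. Uniformly in $a$,

$$f(x-M(a;x)\nabla f(x))-f(x^*)=\tfrac12\|H^{1/2}(I-M(a;x^*)H)e\|^2+o(\|e\|^2).$$

Hence (4) holds with $\rho_A^2+o(1)$ in place of $\rho_A^2$. Here $\rho_A$ is computed for $\mu=L=1$ and the matrices $H^{1/2}M_i(x^*)H^{1/2}$, and is assumed to be at most one.

### 3.1 Two free weights

To compare the two factors we use a semidefinite formulation. Let $\langle A,B\rangle=\operatorname{tr}AB$, and define

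$$R=\tfrac2LI-M_0,\qquad z(X)=(\langle M_i,X\rangle)_{i=1}^p,\qquad h(z)=\sup_{a\in W}a^Tz,$$

$$N(X,Y)=\langle M_0,X\rangle+\langle R,Y\rangle+h(z(X-Y)).$$

Let $\mathcal S$ be the compact convex set of pairs $X,Y\succeq0$ with $\operatorname{tr}X/\mu+\operatorname{tr}Y/L=1$.

**Lemma 3** *We have*

$$1-\rho_A=\min_{D(u,v)=1}N(vv^T,uu^T),\qquad 1-\rho_C=\min_{(X,Y)\in\mathcal S}N(X,Y).$$

*The second minimum is attained at a pair whose ranks $r,s$ satisfy*

$$\tfrac12r(r+1)+\tfrac12s(s+1)\le p+1. \tag{8}$$

*Proof* The first identity follows from $D-\inf_a\Phi=N(vv^T,uu^T)$. Formula (3) gives

$$1-\rho(a)=\min_{(X,Y)\in\mathcal S}\left\{\tfrac2L\operatorname{tr}Y+\langle M(a),X-Y\rangle\right\}.$$

The expression in braces is affine in $a$ and in $(X,Y)$, and $\mathcal S$ is compact. The minimax theorem [18] yields the second identity.

The rank bound follows from the argument of Barvinok [6] and Pataki [17]. Restrict $\mathcal S$ by fixing $z(X-Y)$ at its value for a minimizer. On this compact convex set $N$ is affine, so some extreme point is a minimizer. If it violated (8), there would be a nonzero pair of symmetric perturbations, supported on the ranges of $X$ and $Y$, that preserves the $p+1$ linear equations. This contradicts extremality. □

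**Theorem 2** *The equality $\rho_A=\rho_C$ holds in each of the following cases:*

*(a) $p=1$;*

*(b) $p=2$ and $M_1,M_2\succeq0$;*

*(c) the matrices $M_0,\dots,M_p$ commute.*

*Proof* By Lemma 3, it is enough to find a minimizer of $N$ on $\mathcal S$ with both ranks at most one. In case (a) this follows from (8).

In case (b), the only other possibility allowed by (8) is that one matrix has rank two and the other vanishes. Suppose that $X=v_1v_1^T+v_2v_2^T$ and $Y=0$; the opposite case is treated in the same way. Let $z(X)=(z_1,z_2)$ and $Z=z_2M_1-z_1M_2$. Then

$$v_1^TZv_1+v_2^TZv_2=0.$$

As in Sturm and Zhang [19], replace $(v_1,v_2)$ with

$$(v_1\cos t+v_2\sin t,\ -v_1\sin t+v_2\cos t).$$

This preserves $X$. By continuity, both terms in the preceding equation vanish for some $t\in[0,\pi/2]$.

The vectors $z(v_1v_1^T)$ and $z(v_2v_2^T)$ are nonnegative and add up to $z(X)$. If $z(X)\ne0$ they are parallel to it, and otherwise both vanish. In either case they are nonnegative multiples of $z(X)$. Since $h$ is positively homogeneous,

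$$N(X,0)=N(v_1v_1^T,0)+N(v_2v_2^T,0).$$

The trace is also additive, so one of these two pairs is a minimizer after normalization.

In case (c), diagonalize the matrices simultaneously. Given a minimizer $(X,Y)$, take $v_j=\sqrt{X_{jj}}$ and $u_j=\sqrt{Y_{jj}}$. This preserves $N$ and both traces. □

For quadratics and unrestricted weights, cases (a) and (c) are contained in [13, 14]. Case (b) allows any fixed part $M_0$ and any set of weights satisfying A2, including a box or a ball. For those sets, the max–min factor can therefore be computed by semidefinite programming.

### 3.2 Nonnegative weights

We now consider the bounds on the weights imposed in NSM.

**Theorem 3** *Let $M_0,\dots,M_p\succeq0$, and let $W=\{a\in\mathbb R^p:0\le a_i\le r_i\}$ with $r_i\in(0,\infty]$. If $\rho_A<1$, then*

$$1-\rho_A\le\Gamma\,(1-\rho_C),$$

*where $\Gamma=p(p+1)$. For $p=3$ one may take $\Gamma=2$.*

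The proof rounds a semidefinite solution to a pair of vectors. A factor of order $p^2$ also occurs in the rounding of one matrix against $p$ concave quadratic constraints, studied by Luo, Sidiropoulos, Tseng and Zhang [16]. Here two matrices must be rounded in opposite senses, with matching errors.

*Proof* For this set, $h(z)=\sum_ir_i\max(z_i,0)$, with the convention $\infty\cdot0=0$. Fix $0<\theta<1-\rho_A$. By Lemma 3,

$$N(vv^T,uu^T)\ge\theta D(u,v) \tag{9}$$

for all $u,v$, with strict inequality unless $u=v=0$. Taking $v=0$ shows that $R_\theta\equiv R-(\theta/L)I$ is positive definite.

Let $(X,Y)$ be a minimizer satisfying (8). We will construct vectors $u,v$ and numbers $w_0,\dots,w_p\in[0,\Gamma]$ such that

$$\|v\|^2\ge\operatorname{tr}X,\qquad v^TM_iv\le w_i\langle M_i,X\rangle\quad(0\le i\le p), \tag{10}$$

$$u^TR_\theta u\le\Gamma\langle R_\theta,Y\rangle,\qquad u^TM_iu\ge w_i\langle M_i,Y\rangle\quad(1\le i\le p). \tag{11}$$

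These conditions imply $h(z(vv^T-uu^T))\le\Gamma h(z(X-Y))$. Together with (9), they give

$$\begin{aligned}
0&\le v^TM_0v+h(z(vv^T-uu^T))+u^TR_\theta u-\frac\theta\mu\|v\|^2\\
&\le\Gamma N(X,Y)-\frac\theta\mu\operatorname{tr}X-\frac{\Gamma\theta}{L}\operatorname{tr}Y
\le\Gamma(1-\rho_C)-\theta .
\end{aligned}$$

The theorem then follows by letting $\theta\uparrow1-\rho_A$.

*General $p$.* By its spectral decomposition, $X$ is a convex combination, with positive coefficients, of matrices $vv^T$ with $\|v\|^2=\operatorname{tr}X$. For each such $v$, let $w_i=v^TM_iv/\langle M_i,X\rangle$. If the denominator vanishes, so does the numerator, and we set $w_i=0$. The average of $\sum_{i=0}^pw_i$ is at most $p+1$. Hence some $v$ satisfies (10) with $\sum_iw_i\le p+1$.

To construct $u$, change coordinates so that $R_\theta=I$. For $1\le i\le p$, let $b_i$ be a unit eigenvector for the largest eigenvalue of $M_i$ in these coordinates, and let $t_i=(w_i\operatorname{tr}Y)^{1/2}$. Following Bang [5], choose signs that maximize the norm of

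$$u=\sum_{i=1}^p\pm\, t_ib_i .$$

Changing one sign cannot increase the norm, which implies $|b_i^Tu|\ge t_i$. Therefore

$$u^TM_iu\ge\lambda_{\max}(M_i)\,t_i^2\ge w_i\langle M_i,Y\rangle,\qquad 
\|u\|^2\le\Big(\sum_it_i\Big)^2\le p(p+1)\operatorname{tr}Y .$$

This proves (11).

*The case $p=3$.* By (8), both ranks are at most two and at least one of them is at most one.

If $Y$ has rank at most one, take $uu^T=2Y$, and let $vv^T$ be twice the largest term in the spectral decomposition of $X$. Then $vv^T\preceq2X$ and $\|v\|^2\ge\operatorname{tr}X$. Conditions (10) and (11) hold with $w_i=2$.

Otherwise $Y$ has rank two, and we take $vv^T=X$ and $w_i=1$. Restrict all quadratic forms to the range of $Y$, choose coordinates there so that $R_\theta=I$, and normalize $\operatorname{tr}Y=1$. The symmetric $2\times2$ matrices of trace one form a Euclidean plane. The positive semidefinite ones form a disc $\mathcal D$, whose boundary consists of the matrices of rank one. In this plane consider

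$$\Pi=\{Z:\langle M_i,Z\rangle\ge\tfrac12\langle M_i,Y\rangle,\ i=1,2,3\}.$$

This convex set contains the disc $\frac12(Y+\mathcal D)$, of half the radius of $\mathcal D$.

If $\Pi$ missed the boundary of $\mathcal D$, it would be a triangle in the interior of $\mathcal D$. It would then lie in a triangle inscribed in a smaller circle. This contradicts Euler's inequality, by which the inradius is at most half the circumradius. Thus $\Pi$ contains a matrix $\frac12uu^T$ with $\|u\|^2=2$, and this vector satisfies (11). □

### 3.3 Weights of arbitrary sign

No bound of the preceding type holds when the weights may change sign, as we show in Sect. 4.2. There is, however, a different limit on what the adaptive method can achieve. For $\rho\ge\rho_0$ define the interval

$$J_\rho=\left[\frac{1-\rho}{\mu},\ \frac{1+\rho}{L}\right].$$

By (3), $\rho(a)\le\rho$ exactly when all eigenvalues of $M(a)$ lie in $J_\rho$.

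**Theorem 4** *For every $\rho>\rho_A$ there is $a\in W$ such that at most $p-1$ eigenvalues of $M(a)$, counted with multiplicity, lie outside $J_\rho$. If also $\rho\le1$, there is a symmetric matrix $C$ of rank at most $p-1$ such that the iteration*

$$x_{k+1}=x_k-(M(a)+C)g_k$$

*satisfies $f(x_{k+1})-f^*\le\rho^2(f(x_k)-f^*)$ for every $f\in\mathcal F_{\mu,L}$ and all $k$.*

Bounds relating the index of a family of quadratic forms to its common zeros go back to Agrachev [1]; see also Agrachev and Lerario [2]. We give a direct proof of the version needed here.

*Proof* The second statement follows from the first: choose $C$ to move the outlying eigenvalues into $J_\rho$, and apply Theorem 1(a) to the constant matrix $M(a)+C$.

For the first statement, let

$$Q(a)=\operatorname{diag}\left(M(a)-\frac{1-\rho}\mu I,\ \ \frac{1+\rho}LI-M(a)\right).$$

The number $\nu(a)$ of negative eigenvalues of $Q(a)$ is the number of eigenvalues of $M(a)$ outside $J_\rho$. For $\xi=(v,u)\in\mathbb R^{2n}$,

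$$\xi^TQ(a)\xi=\rho D(u,v)-\Phi(a;u,v).$$

Since $\rho>\rho_A$, every $\xi\ne0$ has $\xi^TQ(a)\xi>0$ for some $a\in W$. By compactness of the unit sphere, finitely many points $a^l\in W$ suffice.

Let $P$ be their convex hull, and identify its affine hull with $\mathbb R^d$, where $d\le p$. If $d=0$, then $Q(a^l)\succ0$ and we are done. Otherwise, keep $P$ fixed and move the points $a^l$ slightly into its interior, preserving the positivity property. Define

$$b(\xi)=\frac{\sum_l\phi_l(\xi)a^l}{\sum_l\phi_l(\xi)},\qquad \phi_l(\xi)=\max\{0,\xi^TQ(a^l)\xi\}.$$

For $\xi\ne0$ this map is continuous, takes values in the interior of $P$, and satisfies $b(-\xi)=b(\xi)$. As $Q$ is affine, $\xi^TQ(b(\xi))\xi>0$. In particular,

$$\xi^TQ(a)\xi<0\quad\Longrightarrow\quad b(\xi)\ne a. \tag{12}$$

Suppose, for a contradiction, that $\nu(a)\ge d$ on $P$. Let $Q_-(a)=\frac12(|Q(a)|-Q(a))$, where $|Q|=(Q^2)^{1/2}$. This matrix is a continuous semialgebraic function of $a$ and has rank $\nu(a)$. Every nonzero vector in its range satisfies the premise of (12).

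Let $P_0$ be the set of interior points of $P$ near which $\nu$ is constant. The set $P\setminus P_0$ is semialgebraic, of dimension at most $d-1$. Consider

$$\mathcal Z=\{(a,\zeta)\in P\times\mathbb R^{2n}:Q_-(a)\zeta=0\}.$$

Its fiber over $a$ has dimension $2n-\nu(a)$. Hence $\dim\mathcal Z\le2n$, and the parts of $\mathcal Z$ over $P\setminus P_0$ and over $\{\nu>d\}$ have dimension less than $2n$. By the dimension formula for semialgebraic maps [7], a generic $\zeta$ has the following property: the map

$$\xi(a)=Q_-(a)\zeta$$

has finitely many zeros in $P$, all of them in $P_0\cap\{\nu=d\}$. Fix such a $\zeta$.

Away from these zeros, $F(a)=b(\xi(a))-a$ is continuous and, by (12), nonzero. On $\partial P$ it is linearly homotopic, through nonzero vectors, to $a^\circ-a$ for any interior point $a^\circ$. Its degree on $\partial P$ is therefore $\pm1$. This degree is the sum of the degrees of $F$ on small spheres around the zeros of $\xi$. We show that each of those is even.

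Let $c$ be a zero, and let $B\subset P_0$ be a small closed ball centered at $c$ that contains no other zero. On $B$ the range of $Q_-(a)$ has a continuous basis, given by the $d$ columns of a matrix $V(a)$. Write $\xi(a)=V(a)y(a)$. By (12),

$$G(a,y)=b(V(a)y)-a$$

is nonzero on $B\times(\mathbb R^d\setminus\{0\})$. Contracting its first argument to $c$ shows that $F|_{\partial B}$ is homotopic to $a\mapsto G(c,y(a))$.

The map $G(c,\cdot)$ is even. An even map of a sphere to itself has even degree: for $d\ge2$ it factors through the double cover of projective space, and for $d=1$ it is constant. By multiplicativity, the degree of $F|_{\partial B}$ is even.

This contradiction shows that $\nu(a)\le d-1\le p-1$ for some $a\in P$. □

## 4 Extremal examples

The examples in this section are valid for all $0<\mu\le L$.

### 4.1 Nonnegative weights

The following construction uses equally spaced lines in a plane, as does the lower bound in [16].

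**Proposition 1** *Let $p\ge2$, $n\ge3$, $M_0=0$ and $W=\mathbb R_+^p$. The supremum of the gain over positive definite matrices $M_1,\dots,M_p$ is at least*

$$\frac1{2\sin^2(\pi/(2p))}\ge\frac{2p^2}{\pi^2}.$$

*Thus the constant 2 for $p=3$ and the order $p^2$ in Theorem 3 are sharp.*

*Proof* Take

$$b_i=(\cos(i\pi/p),\ \sin(i\pi/p),\ 0,\dots,0)^T,\qquad M_i=b_ib_i^T+\varepsilon I,$$

and let $\sigma=\sin^2(\pi/(2p))$. For every unit vector $u$, some $i$ satisfies $(b_i^Tu)^2\le\sigma$. For every unit vector $v$ we have $v^TM_iv\ge\varepsilon$. By (6),

$$K\le\frac L\mu\,\frac{\sigma+\varepsilon}{\varepsilon}.$$

Now let $a\ge0$ with $\sum_ia_i=1$. The matrix $\sum_ia_ib_ib_i^T$ has trace one and rank at most two. Hence $\lambda_{\max}(M(a))\ge\frac12+\varepsilon$ and $\lambda_{\min}(M(a))=\varepsilon$. By (7),

$$\kappa\ge\frac L\mu\,\frac{1/2+\varepsilon}{\varepsilon}.$$

The gain equals $(\kappa+1)/(K+1)$, and its lower limit as $\varepsilon\downarrow0$ is at least $1/(2\sigma)$. □

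### 4.2 Weights of arbitrary sign

For $j=1,2,4,8$, let $\mathbb K$ denote the real numbers, complex numbers, quaternions or octonions, respectively. The Hopf map

$$\eta(y,z)=(|y|^2-|z|^2,\ 2y\bar z),\qquad (y,z)\in\mathbb K^2=\mathbb R^{2j},$$

is a quadratic map into $\mathbb R^{j+1}$ with $\|\eta(\xi)\|=\|\xi\|^2$. For $b\in\mathbb R^{j+1}$, define the symmetric matrix $S(b)$ by $\xi^TS(b)\xi=b^T\eta(\xi)$. We need two properties.

- *For every $\xi$ there is a unit vector $b$ with $S(b)\xi=\xi$.* For $\xi\ne0$ take $b=\eta(\xi)/\|\xi\|^2$. Then $\|S(b)\|\le1$ and $\xi^TS(b)\xi=\|\xi\|^2$.
- *Every $S(b)$ has at least $j$ nonpositive eigenvalues.* Its quadratic form equals $b_1|y|^2$ on $\{z=0\}$ and $-b_1|z|^2$ on $\{y=0\}$.

Fix $\ell\ge1$, $n\ge3j\ell$ and $\varepsilon\in(0,1)$ with $\rho_0<1-2\varepsilon$. Let $\alpha=2/(L+\mu)$ and

$$E=\operatorname{diag}(\varepsilon I_{2j\ell},\ I_{n-2j\ell}).$$

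Let $\mathcal T$ be the space of matrices $\operatorname{diag}(S(b^1),\dots,S(b^\ell),0)$, which has dimension $\ell(j+1)$.

**Proposition 2** *Let $W$ be $\mathbb R^p$ or a sufficiently large ball centered at the origin. Consider either of the following choices.*

*(a) $p=\ell(j+1)$, $M_0=\alpha E$, and $M_1,\dots,M_p$ form a basis of $\mathcal T$.*

*(b) $p=\ell(j+1)+1$, $M_0=0$, and $M_1,\dots,M_p$ form a basis of $\mathbb RE+\mathcal T$ consisting of positive definite matrices.*

*Then $\rho_A=\rho_0$. However, for $\rho_0\le\rho<1-2\varepsilon$, every $M(a)$ has at least $j\ell$ eigenvalues outside $J_\rho$. In particular, $\rho_C\ge1-2\varepsilon$.*

*Proof* A basis as in (b) exists because $E\succ0$.

Given $u,v$, let $g=u+v$. Applying the first property to each block, we find $T\in\mathcal T$ with $\|T\|\le1$ and $(E+T)g=g$. In both cases there is $a\in W$ with $M(a)=\alpha(E+T)$. For this $a$,

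$$v^TM(a)v-u^TM(a)u=(v-u)^TM(a)g=\alpha(\|v\|^2-\|u\|^2).$$

Since $1-\alpha\mu=\alpha L-1=\rho_0$, it follows that $\Phi(a;u,v)=\rho_0D(u,v)$. Thus $\rho_A=\rho_0$.

Every $M(a)$ has the form $tE+T$ with $T\in\mathcal T$. If $t\ge2/L$, then $n-2j\ell\ge j\ell$ eigenvalues equal $t$ and lie above $J_\rho$. Otherwise, the second property gives $j\ell$ eigenvalues not larger than

$$t\varepsilon<\frac{2\varepsilon}{\mu}<\frac{1-\rho}{\mu},$$

and these lie below $J_\rho$. □

Case (b) with $j=\ell=1$ has three positive definite matrices, in any dimension $n\ge3$. For $\mu=L$ the adaptive method reaches the minimizer in one iteration, while the best constant weights converge arbitrarily slowly. Repeating a matrix gives the same conclusion for all $p\ge3$.

Case (a) with $\ell=1$ shows that the number $p-1$ in Theorem 4 cannot be lowered for $p=2,3,5,9$. The same is true of the rank of $C$. Indeed, by interlacing, if $M(a)+C$ has its spectrum in $J_\rho$, then $M(a)$ has at most $\operatorname{rank}C$ eigenvalues outside $J_\rho$. The example with $p=2$ also shows that semidefiniteness cannot be omitted in Theorem 2(b).

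Finally, case (b) with $j=8$ shows that rank $8\lfloor(p-1)/9\rfloor$ may be needed even when $M_1,\dots,M_p$ are positive definite.

## 5 Conclusions

For constant preconditioners and smooth strongly convex functions, the convergence factors of adaptive and constant weights are the two sides of one minimax problem. The adaptive factor is exact under the conditions of Theorem 1(b). Table 2 summarizes the comparison.

**Table 2** Supremum of the gain, for positive semidefinite matrices and $n\ge3$

| Free weights | Nonnegative box | Arbitrary sign |
|---|---|---|
| $p\le2$ | $1$ | $1$ |
| $p=3$ | $2$ | unbounded |
| $p\ge4$ | between $2p^2/\pi^2$ and $p(p+1)$ | unbounded |

In this setting, recomputing two weights finds a good scaling automatically, but does not improve on the worst case of the best constant scaling. An improvement requires at least three free weights and noncommuting matrices. An unbounded improvement is impossible in a nonnegative box. For arbitrary weights, the improvement can be reproduced to any accuracy by a constant correction of rank less than $p$.

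We have not determined the exact constant in Theorem 3 for $p\ge4$, or the smallest admissible rank in Theorem 4 for every $p$. The results do not cover preconditioners that depend on previous iterates, or iterations in which negative curvature is present.
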